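# A sharp sample size threshold for matrix data clustering with unknown covariances

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how many $r\times p$ matrices are needed to detect cluster labels in a matrix normal mixture whose row and column covariances are common to the clusters but otherwise unknown. The number of rows is fixed and $p$ is proportional to the sample size. For any number of clusters, the critical sample size is $(p/r)(1+1/\lambda)$, where $\lambda$ is the spectral radius of an explicit map built from the cluster means. Above it, a polynomial-time spectral method finds a score correlated with the labels. Below it, every method based on the first two sample moments fails. For two clusters we also obtain the best accuracy of such methods. For two equal clusters, over an explicit range of dimensions, every method whatsoever fails below the threshold. The formula shows that low-rank means help when separation is weak and hurt when it is strong.

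## 1. Introduction

A multichannel recording is a matrix with few rows and many columns. Gao, Shen and Ombao (2018) cluster such recordings with a matrix normal mixture (see also Viroli, 2011), and they penalize the means to encourage sparsity or low rank. Their main example has $n=247$ trials, $r=12$ electrodes and $p=2000$ time points. Their theory keeps the dimensions fixed. It therefore leaves open whether clusters can be found at all in a design of this shape, and what separable covariance and low rank contribute.

There are three obstacles: (i) when $p$ is comparable to $nr$, the column covariance cannot be estimated consistently; (ii) a low-rank mean difference is partly absorbed by the fitted covariance; (iii) for vectors, that is $r=1$, the known efficient methods need $n$ of order $p^2$, and Davis, Díaz and Wang (2021) conjecture that this is unavoidable.

We show that for $r\ge2$ the problem has a phase transition at
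$$n_*=\frac pr\Big(1+\frac1\lambda\Big),\tag{1}$$
with $\lambda$ defined in Section 2.

* For any number $k$ of clusters, a polynomial-time method succeeds above $n_*$ (Theorem 1).
* Below $n_*$ every second-order method fails, including principal components after any whitening or regularization computed from the sample covariance (Theorem 2).
* For two clusters we find the best accuracy of second-order methods, and one eigenvector attains it (Theorem 3).
* For two equal clusters and $p/(nr)\le(2r-3)^2/(4r^2+4r-7)$, all methods fail below $n_*$, whatever their running time (Theorem 4). This range contains the design above.

We have $\lambda>0$ whenever $k\le r$ and the means are separated. For two clusters, a second row therefore lowers the quadratic sample size to a linear one.

Earlier high-dimensional theory restricts the covariances. Mai et al. (2022) and Cai, Zhang and Sun (2021) analyze EM algorithms under sparsity and eigenvalue conditions. Lyu and Xia (2022) treat low-rank means with independent noise entries. With known covariance, the spectral threshold is the transition of Baik, Ben Arous and Péché (2005); see Banks et al. (2018) for clustering.

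The closest result concerns spiked Fisher matrices (Wang and Yao, 2017; Johnstone and Onatski, 2020). It corresponds to two clusters whose means differ in one known row, so that the other rows are pure noise, and (1) agrees with the Fisher threshold in that case. Sung and Hoff (2025) test separability against low-rank alternatives when both dimensions are of order $\sqrt n$. Yang, Sen and Lu (2026) and Du, Hu and Lepsveridze (2026) obtain sharp multi-view thresholds, in models without an unknown covariance factor shared by the views.

Section 2 sets up the model and Section 3 describes the method. Section 4 contains the theorems and proofs. Section 5 evaluates them for the motivating design.

## 2. Background on Matrix Normal Mixtures

We observe
$$Y_i=M_{z_i}+L_UG_iL_V^T,\qquad i=1,\dots,n.$$
The $G_i$ are independent $r\times p$ standard Gaussian matrices. The matrices $L_U,L_V$ are the lower Cholesky factors of arbitrary positive definite $U,V$. The labels $z_i\in\{1,\dots,k\}$, the means and both covariances are unknown. Throughout, $r,k\ge2$ are fixed and $p/(nr)\to\gamma\in(0,1)$. We write
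$$a=(1-\gamma)/\gamma,\quad m=k-1,\quad d=mr,\quad \nu=n-1,\quad N=\nu r.$$
Limits of random quantities are in probability, $\|\cdot\|$ is the operator norm, and matrices carry the Frobenius inner product.

Let the $m$ columns of $S$ be an orthonormal basis of the vectors that are constant on clusters and orthogonal to $\mathbf 1$. With $\bar M=n^{-1}\sum_iM_{z_i}$, write
$$M_{z_i}=\bar M+\sqrt n\sum_lS_{il}L_UA_lL_V^T,$$
and stack $A_1,\dots,A_m$ into a $d\times p$ matrix $A$. Identify $\mathbf 1^\perp$ with $\mathbb R^\nu$. The centered observations then stack into the $N\times p$ matrix
$$\mathbf Y=(I\otimes L_U)(\sqrt nXA+G)L_V^T,\qquad X=S\otimes I_r,\tag{2}$$
with $G$ standard Gaussian. A sequence of models has *type* $(\pi,\Gamma)$ if the cluster proportions tend to $\pi_j>0$ and $AA^T\to\Gamma$ for some choice of $S$.

<u>On Measuring Success</u>

A procedure returns a possibly randomized score $\hat x\in\mathbb R^n$ with $\|\hat x\|\le1$. Its accuracy is the between-cluster sum of squares
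$$\eta(\hat x)=\|S^T\hat x\|^2\in[0,1].$$
A partition is covered by taking the indicator of a group divided by $\sqrt n$. A procedure *succeeds* for a type if $1/\eta=O_P(1)$ along every sequence of that type. It *fails* if $\eta\to0$ along some such sequence.

We call a procedure *second-order* if, for each orthogonal $O$ with $O\mathbf 1=\mathbf 1$, replacing $Y_i$ by $\sum_jO_{ij}Y_j$ turns the conditional law of $\hat x$ into that of $O\hat x$. An example is any score $\hat x_i=\langle \hat F,Y_i-\bar Y\rangle$ in which $\hat F$ is a function of the sample mean and the $rp\times rp$ sample covariance.

<u>On the Threshold</u>

For $Z=\sum_{i,j\le r}Z_{ij}\otimes e_ie_j^T$, put $\operatorname{tr}_rZ=\sum_iZ_{ii}$. Let $E_0=I,E_1,\dots,E_{r^2-1}$ be real $r\times r$ matrices that are orthonormal for $\operatorname{tr}(E^TF)/r$. We also write $E_\alpha$ for $I\otimes E_\alpha$, so that $E_\alpha X=XE_\alpha$. Define
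$$\mathcal C(Z)=\sum_{\alpha\ge1}E_\alpha ZE_\alpha^T=r\operatorname{tr}_r(Z)\otimes I_r-Z,\qquad \Omega=\Gamma(rI+\Gamma)^{-1}.$$
The constant $\lambda$ is the spectral radius of the self-adjoint map
$$\Phi(Z)=\Omega^{1/2}\,\mathcal C(\Omega^{1/2}Z\Omega^{1/2})\,\Omega^{1/2}$$
on $d\times d$ matrices. In the limit, $n>n_*$ means $a\lambda>1$.

Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of $\Omega$. Testing $\Phi$ on the projection onto the top eigenvector of $\Omega$ gives $\lambda\ge(r/m-1)\omega_1^2$. This is positive if $k\le r$ and $\Gamma\neq0$. For $k=r+1$, the choice $\Gamma\propto\operatorname{vec}(I)\operatorname{vec}(I)^T$ gives $\lambda=0$.

Suppose $k=2$ and $\Gamma\ne0$, and take $\Omega$ diagonal. Then $\Phi$ multiplies off-diagonal entries by $-\omega_i\omega_j$ and acts on the diagonal by the nonnegative matrix $r\omega\omega^T-\operatorname{diag}(\omega_i^2)$. Hence $\lambda$ is the positive root of
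$$r\sum_{i=1}^r\frac{\omega_i^2}{\lambda+\omega_i^2}=1.\tag{3}$$
So $a\lambda-1$ has the sign of $\tau-1$, where
$$\tau=r\sum_i\kappa_i,\qquad \kappa_i=\frac{a\omega_i^2}{1+a\omega_i^2}.$$

<u>On Random Projections</u>

Let $H_0$ be a uniformly distributed projection of rank $p$ in $\mathbb R^N$, and let $J_0=(H_0-\gamma I)/\sqrt{\gamma(1-\gamma)}$. Let $\mathfrak A$ be the reduced free product of the $r\times r$ matrices with the algebra generated by a projection of trace $\gamma$. Let $\mathsf j\in\mathfrak A$ be that projection, standardized in the same way. Denote by $\mathcal W_\ell$ the set of words
$$w(x)=xE_{\alpha_1}x\cdots E_{\alpha_{\ell-1}}x,\qquad\alpha_1,\dots,\alpha_{\ell-1}\ge1.$$
We use three known facts.

**(F1)** The normalized trace and the norm of any polynomial in $J_0$ and the $E_\alpha$ converge to those of the same polynomial in $\mathfrak A$.

For traces see Collins and Śniady (2006). For norms, Fan, Sun and Wang (2021) prove that GOE matrices are strongly asymptotically free from any deterministic family that has a strong limit. To apply this, realize $G$ as an off-diagonal corner of a $2N\times2N$ GOE matrix. Since $\gamma<1$, the projection onto its column space is, with probability tending to one, a fixed continuous function of $GG^T/N$.

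**(F2)** The elements $E_\alpha$ and $E_\alpha w(\mathsf j)E_{\alpha'}$, with $\alpha,\alpha'\ge0$ and $w\in\bigcup_\ell\mathcal W_\ell$, are orthonormal and span the polynomials. We call them basis words. For a constant $c_0=c_0(r,\gamma)$,
$$\Big\|\sum_{w\in\mathcal W_\ell}c_ww(\mathsf j)\Big\|\le c_0\ell\Big(\sum_wc_w^2\Big)^{1/2}$$
(Dykema, Haagerup and Rørdam, 1997, Section 2.2 and Lemma 3.4).

**(F3)** In the limit the diagonal blocks $(H_0)_{ii}$ are free. Each has $R$-transform $g\mapsto R(g/r)$, where $R$ is the $R$-transform of the Bernoulli$(\gamma)$ law (Nica and Speicher, 2006, Lecture 14).

## 3. Spectral Clustering with Unknown Covariances

The column space of $\mathbf Y$ does not involve $L_V$, so the method works with that space and never estimates $V$. It takes an integer $\ell$ and a finite grid $\mathcal G$ of $d\times d$ matrices with $0\preceq\Psi\preceq I$. Put $h_\ell(\Psi)^2=\sum_{w\in\mathcal W_\ell}\|w(\Psi)\|_F^2$.

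**I. (Row whitening)** Let $q=\lfloor\sqrt n\rfloor$. Let $F_i$ be the $\nu\times q$ matrix formed by row $i$ and the first $q$ columns of each of the $\nu$ blocks of $\mathbf Y$. Set
$$\hat U_{ij}=q^{-1}\operatorname{tr}\{(F_1^TF_1)^{-1}F_i^TF_j\},$$
and let $\hat L$ be the Cholesky factor of $\hat U$.

**II. (Projection)** Let $\hat H$ project onto the column space of $(I\otimes\hat L^{-1})\mathbf Y$. Put $\hat J=(\hat H-\gamma I)/\sqrt{\gamma(1-\gamma)}$. One may use $p/N$ in place of $\gamma$.

**III. (Recursion)** For $\Psi\in\mathcal G$, define a self-adjoint operator on $\nu\times m$ matrices $T$ by
$$Z_1=\hat J(T\otimes I_r)\Psi,\qquad Z_{t+1}=\hat J\,\mathcal C(Z_t)\Psi,\qquad\mathcal N_\Psi T=\operatorname{tr}_rZ_\ell.$$

**IV. (Output)** Let $\mathcal F$ be spanned by the columns of all eigenvectors of $\mathcal N_\Psi$ with eigenvalue above $\ell^2h_\ell(\Psi)$, over all $\Psi\in\mathcal G$. If $\mathcal F=\{0\}$, report one cluster and return $0$. Otherwise return a uniformly random unit vector of $\mathcal F$.

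This procedure is second-order. It uses a bounded number of matrix products and decompositions of size $O(n)$. The subtraction in $\mathcal C$ plays the role of the non-backtracking rule in community detection (Krzakala et al., 2013; Bordenave, Lelarge and Massoulié, 2018).

## 4. Theory

Let $H$ project onto the column space of $\sqrt nXA+G$, and let $J=(H-\gamma I)/\sqrt{\gamma(1-\gamma)}$. Put $B=\gamma I+(1-\gamma)\Omega$, with eigenvalues $\beta_i$.

### 4.1 Recovery above the threshold

Part (c) of the first lemma is a form of conditional freeness. Related results for vector states appear in Cébron, Dahlqvist and Gabriel (2022).

**Lemma 1.** *Along every sequence of type $(\pi,\Gamma)$:*

*(a) $X^THX\to B$.*

*(b) $H$ can be coupled with $H_0$ so that $H-H_0$ has rank at most $2d$ and its compression to $X^\perp$ is $\preceq o_P(1)I$.*

*(c) $X^Tv(J)X\to v(\sqrt a\,\Omega)$ for every basis word $v$.*

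*(d) $\|\hat H-H\|\to0$.*

*Proof.* (a) Rotate the columns so that $A=((AA^T)^{1/2},0)$. Let $F$ consist of the first $d$ columns of $\sqrt nXA+G$, and let $H_1$ project onto the span of the others. Then $H_1$ is uniform and independent of $F$, and $H-H_1$ projects onto the columns of $(I-H_1)F$. Bilinear forms in $H_1$ concentrate at $\gamma$ times the inner product. Also $F^TF/n\to\Gamma+rI$ and $X^TF/\sqrt n\to\Gamma^{1/2}$. Hence
$$X^THX\to\gamma I+(1-\gamma)\Gamma^{1/2}(\Gamma+rI)^{-1}\Gamma^{1/2}=B.$$

(b) Let $\tilde B=X^THX$, which almost surely satisfies $0\prec\tilde B\prec I$. The equation $HX=X\tilde B+Z\{\tilde B(I-\tilde B)\}^{1/2}$ defines a matrix $Z$ with orthonormal columns orthogonal to $X$. Then
$$H=H'+PP^T,\qquad P=X\tilde B^{1/2}+Z(I-\tilde B)^{1/2},$$
where $H'$ is a projection of rank $p-d$ that annihilates $X$ and $Z$. The law of $H$ is invariant under rotations fixing $X$. Thus $(Z,H')$ is uniform and independent of $\tilde B$, whatever $A$ is.

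Build $H_0$ from the same $(Z,H')$ and an independent $\tilde B_0$ having the law of $\tilde B$ when $A=0$. Then $H-H_0$ is supported on the span of $X$ and $Z$. Its compression to $X^\perp$ is $Z(\tilde B_0-\tilde B)Z^T$, and $\tilde B_0-\tilde B\to\gamma I-B\preceq0$.

(c) Since $E_\alpha X=XE_\alpha$, it suffices to treat $w\in\mathcal W_\ell$. First,
$$X^Tw(J_0)X\to0.\tag{4}$$
Indeed, by invariance we may take $S$ uniform and independent of $H_0$. Then $S^Tw(J_0)_{ij}S-\nu^{-1}\operatorname{tr}\{w(J_0)_{ij}\}I\to0$, and these traces tend to zero by (F1) and (F2).

In the coupling, $Z=J_0X+o_P(1)$. We claim that
$$w(J)X=Xw(\sqrt a\,\Omega)+\sum_{w'}w'(J_0)XD_{w'}+o_P(1),\tag{5}$$
where the sum is over finitely many $w'\in\bigcup_{\ell'}\mathcal W_{\ell'}$ and the $D_{w'}$ are bounded. For $\ell=1$ this is the equation defining $Z$.

Now multiply (5) by $JE_\alpha$ with $\alpha\ge1$. The first term is handled by the case $\ell=1$. By (4), $E_\alpha w'(J_0)X$ is asymptotically orthogonal to $X$ and to $J_0X$. So $J$ acts on it as $J_0$ does, up to $o_P(1)$. This proves (5) by induction, and (4) then gives (c).

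(d) We have $\hat L=L_U\hat L_0/(L_U)_{11}$, where $\hat L_0$ is computed from $\sqrt nXA+G$. For these data $F_i^TF_j/\nu=\delta_{ij}I+D_{ij}+o_P(1)$ in operator norm. Here $D_{ij}$ has bounded rank and norm, and $D_{11}\succeq0$. Hence $\hat L_0\to I$. Finally, $\hat H$ projects onto the image of the range of $H$ under $I\otimes\hat L_0^{-1}$. ∎

**Theorem 1.** *For every $\varepsilon>0$ there are $\ell$ and $\mathcal G$, depending only on $(r,k,\gamma,\varepsilon)$, such that the procedure of Section 3 succeeds for every type with $a\lambda\ge1+\varepsilon$. If all means coincide, it reports one cluster with probability tending to one.*

*Proof.* We first show that
$$r^{-4}\lambda^{\ell+1}\le h_\ell(\Omega)^2\le d\lambda^{\ell-1}.\tag{6}$$
The upper bound follows from $h_\ell(\Omega)^2=\langle\Omega,\Phi^{\ell-1}\Omega\rangle$. For the lower bound, $\Phi^{\ell+1}$ is the sum of the maps $Z\mapsto FZF^T$ over $F=\Omega^{1/2}E_\alpha w(\Omega)E_{\alpha'}\Omega^{1/2}$, with $w\in\mathcal W_\ell$ and $\alpha,\alpha'\ge1$. Therefore $\lambda^{\ell+1}\le\sum_F\|F\|_F^2\le r^4h_\ell(\Omega)^2$.

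Expanding the recursion gives
$$\mathcal N_\Psi T=\operatorname{tr}_r\sum_{w\in\mathcal W_\ell}w(\hat J)(T\otimes I_r)w(\Psi)^T.$$
Let $\mathcal N^0_\Psi$ be the same operator with $J_0$ in place of $\hat J$. Apply (F1) and (F2) to each of the $d^2$ blocks of $\sum_ww(\Psi)\otimes w(J_0)$, and sum the squared norms. This gives
$$\|\mathcal N_\Psi^0\|\le rc_0\ell\,h_\ell(\Psi)+o_P(1).$$
Take $\ell>rc_0$. If $h_\ell(\Psi)=0$, then $\mathcal N_\Psi=0$. Otherwise, by Lemma 1(b) and (d), $\mathcal N_\Psi-\mathcal N^0_\Psi$ is an operator of rank at most $2d^2\ell$ plus $o_P(1)$. So $\dim\mathcal F\le2md^2\ell|\mathcal G|$ with probability tending to one. When $A=0$ we may take $H_0=H$, which proves the last assertion.

By Lemma 1(c) and (d),
$$\langle S,\mathcal N_\Psi S\rangle-\ell^2h_\ell(\Psi)\|S\|_F^2\to a^{\ell/2}\sum_{w\in\mathcal W_\ell}\langle w(\Omega),w(\Psi)\rangle-m\ell^2h_\ell(\Psi).\tag{7}$$
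By (6), we can choose $\ell$ so that $a^{\ell/2}h_\ell(\Omega)\ge2m\ell^2$ on the compact set $\{0\preceq\Omega\preceq I,\ a\lambda\ge1+\varepsilon\}$. The limit in (7) is then positive at $\Psi=\Omega$. By uniform continuity, a fine enough grid contains for each such $\Omega$ a point $\Psi$ at which the limit exceeds a fixed positive number.

The operator $\mathcal N_\Psi$ is bounded. Hence the projection of $S$ onto the eigenvectors retained in Step IV has norm at least some $c>0$, with probability tending to one. It follows that $\mathcal F$ contains a unit vector with $\eta\ge c^2/m$. Since $\dim\mathcal F$ is bounded, a uniform unit vector of $\mathcal F$ has $1/\eta=O_P(1)$. ∎

**Remark 1.** Let $\hat x\perp\mathbf 1$ be a unit second-order score. Given $S^T\hat x$, invariance shows that $\hat x=SS^T\hat x+\sqrt{1-\eta}\,y$, with $y$ a uniform unit vector orthogonal to $S$ and $\mathbf 1$. The coordinates of $\sqrt n\hat x$ thus form, asymptotically, a univariate normal mixture with between-cluster variance $\eta$ and within-cluster variance $1-\eta$. For two equal clusters, splitting by sign has error $P\{N(0,1)>\sqrt{\eta/(1-\eta)}\}+o_P(1)$.

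### 4.2 Failure below the threshold

A general procedure can use more than the column space, so we need a prior that removes the extra information. The Hunt–Stein argument does not apply to the full linear group. It does apply to the triangular group, but this leaves all the nested spans of the first $j$ columns. We choose the variances of the columns of $A$ so that these spans add nothing to leading order.

Define
$$K(h)=\gamma\log\frac\gamma h+(1-\gamma)\log\frac{1-\gamma}{1-h},\qquad K'(h)=\frac{h-\gamma}{h(1-h)},$$
$$W=K'(B),\qquad\mathcal KT=r\operatorname{tr}_r\{H(T\otimes I_r)W\}.$$
Put $b=B/\gamma$ and $\Theta(u)=(b-I)(I-ub)^{-2}$. Take $U=I$, and give $A$ independent columns with laws $N(0,\Theta(j/N)/n)$, $j=1,\dots,p$. Let $\sqrt nXA+G=Q\mathbf R$ be the QR decomposition. Let $\mathcal L_S$ be the density of $Q$ given $S$, relative to the uniform law.

**Lemma 2.** *Under this prior, for any law of $S$:*

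*(a) $AA^T\to\Gamma$.*

*(b) There is a prior on $V$ under which $(S,\mathbf Y)$ is within $o(1)$ in total variation of $(S,\mathbf Y')$, where $\mathbf Y'$ is a function of $Q$ and independent randomness.*

*(c) $N^{-1}\log\mathcal L_S\to\frac12\sum_iK(\beta_i)$.*

*(d) $\nu^{-1}\nabla_S\log\mathcal L_S-\mathcal KS$ is uniformly bounded and tends to zero, where the gradient is that of formula (9) below.*

*Proof.* The Gram matrix of the first $uN$ columns of $A$ tends to $r\int_0^u\Theta=ru(b-I)(I-ub)^{-1}$. At $u=\gamma$ this equals $\Gamma$, which is (a).

Let $H_{(j)}$ project onto the first $j$ columns of $Q$, and put $B_j=X^TH_{(j)}X$. Lemma 1(a), applied to these columns, gives $B_j\to ub$ when $j/N\to u$. As $B_j$ increases with $j$,
$$\max_{j\le p}\|B_j-(j/N)b\|\to0.\tag{8}$$

For (b), write $\mathbf Y=Q\mathbf RL_V^T$. The group of upper triangular matrices with positive diagonal is solvable, hence amenable. For any compact subset, there is therefore a law that changes by at most $1/n$ in total variation under left multiplication by elements of that subset (Bondar and Milnes, 1981). Choose a subset containing $\mathbf R$ with probability $1-1/n$, give $L_V^T$ this law, and set $\mathbf Y'=QL_V^T$.

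Next let $\varphi(u,D)=\log\det\{I+\Theta(u)(I-D)\}$. Given the earlier columns, column $q_j$ of $Q$ is the direction of a centered Gaussian vector in dimension $N-j+1$. Its covariance $\Sigma$ is the compression of $I+X\Theta(j/N)X^T$ to the kernel of $H_{(j-1)}$. The density of this direction is $(\det\Sigma)^{-1/2}(q_j^T\Sigma^{-1}q_j)^{-(N-j+1)/2}$. We have $\log\det\Sigma=\varphi(j/N,B_{j-1})$. By Cramer's rule, $\log(q_j^T\Sigma^{-1}q_j)=\varphi(j/N,B_j)-\varphi(j/N,B_{j-1})$. Hence
$$\log\mathcal L_S=\sum_{j=1}^p\Big\{\frac{N-j}2\varphi\Big(\frac jN,B_{j-1}\Big)-\frac{N-j+1}2\varphi\Big(\frac jN,B_j\Big)\Big\}.\tag{9}$$

For $0<j<p$, the two terms containing $B_j$ add up to $\psi(j/N,B_j)+O(1/N)$, where $\psi=(1-u)\partial_u\varphi/2-\varphi$. The same holds for their gradients in $B_j$, uniformly over $0\preceq B_j\preceq I$.

At $D=ub$ all the matrices commute. There
$$I+\Theta(I-D)=(1-u)b(I-ub)^{-1},\qquad \tfrac12(1-u)\Theta'=\Theta\{I+\Theta(I-D)\},$$
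$$\nabla_D\varphi=-\Theta\{I+\Theta(I-D)\}^{-1},\qquad\partial_u\nabla_D\varphi=-\Theta'\{I+\Theta(I-D)\}^{-2}.$$
Consequently $\nabla_D\psi(u,ub)=0$ and $-(1-\gamma)\nabla_D\varphi(\gamma,B)=W$.

By (8), the gradient $D_j$ of (9) in $B_j$ is $o_P(1)$ uniformly in $0<j<p$, while $D_p=(N/2)\{W+o_P(1)\}$. These gradients are deterministically $O(1)$ and $O(N)$ respectively. Since $\nabla_S\log\mathcal L_S=2\sum_j\operatorname{tr}_r(H_{(j)}XD_j)$, we obtain (d).

Finally, (8) and (9) show that $N^{-1}\log\mathcal L_S$ tends to
$$\frac{\varphi(0,0)-(1-\gamma)\varphi(\gamma,B)}2+\int_0^\gamma\psi(u,ub)\,du.$$
After integration by parts, this equals
$$\frac12\sum_i\int_0^\gamma\Big\{\frac{b_i-1}{1-ub_i}-\log\frac{b_i(1-u)}{1-ub_i}\Big\}du,\qquad b_i=\beta_i/\gamma.$$
An antiderivative is $-u\log b_i+(1-u)\log\{(1-u)/(1-ub_i)\}$, and (c) follows. ∎

Put $\Lambda=I_m+r\operatorname{tr}_r(BW)$ and $\mathcal DT=T\Lambda-\mathcal KT$. The operator $\mathcal D$ is self-adjoint and bounded. The next lemma shows that a second-order procedure can recover only the part of $S$ that lies near its kernel.

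**Lemma 3.** *(a) There are compactly supported measures $\mu,\mu_S$, depending only on $r$, $\Gamma$ and $\gamma$, such that for continuous $f$,*
$$\nu^{-1}\operatorname{tr}f(\mathcal D)\to\int f\,d\mu,\qquad\langle S,f(\mathcal D)S\rangle\to\int f\,d\mu_S.$$

*(b) $\mu(dx)=x\,\mu_S(dx)$.*

*(c) Every second-order procedure has $\limsup E\eta\le m\,\mu_S(\{0\})$ along some sequence of type $(\pi,\Gamma)$.*

*Proof.* (a) It suffices to treat polynomials $f$. Then $f(\mathcal D)$ is an $m\times m$ array of $\nu\times\nu$ matrices $f_{ll'}$, each a polynomial in the blocks $H_{ij}$. Each $H_{ij}\otimes I_r$ is a polynomial in $J$ and the $E_\alpha$. Hence
$$f_{ll'}\otimes I_r=\sum_vc_{ll',v}\,v(J)\tag{10}$$
is a finite combination of basis words, with coefficients that do not depend on $n$. The traces converge by (F1) and Lemma 1(b). The bilinear forms in the columns of $S$ converge by Lemma 1(c).

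(b) Use the prior of Lemma 2 with $S$ uniform. Part (a) continues to hold by Lemma 2(a).

Let $\mathcal P$ be a uniformly bounded operator on $\nu\times m$ matrices that depends on $Q$ and on independent randomness. Put $T=\mathcal PS$. Let $\partial_{ij}$ denote differentiation along the rotation field $(e_ie_j^T-e_je_i^T)S$. By rotation invariance, $\sum_{i,j}\partial_{ij}\{\mathcal L_S\,(TS^T)_{ij}\}$ integrates to zero in $S$. Direct differentiation gives
$$\sum_{i,j}\partial_{ij}(TS^T)_{ij}=\operatorname{tr}\mathcal P-\operatorname{tr}(\mathcal{PR})-(\nu-1)\langle T,S\rangle,$$
$$\sum_{i,j}(TS^T)_{ij}\,\partial_{ij}\log\mathcal L_S=\langle T,\,g-Sg^TS\rangle.$$
Here $g=\nabla_S\log\mathcal L_S$, and the operator $\mathcal RT'=ST'^TS$ has rank at most $m^2$ and norm at most one. By Lemma 2(d) we may replace $g/\nu$ by $\mathcal KS$, and $S^T\mathcal KS\to\Lambda-I$. Therefore
$$E\langle\mathcal PS,\mathcal DS\rangle=\nu^{-1}E\operatorname{tr}\mathcal P+o(1).\tag{11}$$
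Taking $\mathcal P=f(\mathcal D)$ gives (b).

(c) Fix labels with proportions tending to $\pi$. Use the priors of Lemma 2 for $A$ and $V$. Give $\bar M$ a Gaussian prior so diffuse that $\bar Y$ is independent of $(S,\mathbf Y)$ up to $o(1)$ in total variation. For a second-order procedure, $E\eta$ is unchanged when $S$ is uniformly rotated. By Lemma 2(b), we may thus take $S$ uniform and $\hat x$ a randomized function of $Q$.

Put $\hat T=\hat xe_l^T$. Let $f$ be continuous, with values in $[0,1]$ and equal to one near zero, and let $f_1(x)=\{1-f(x)\}/x$. Apply (11) to the rank-one operator $\mathcal PT'=\langle\hat T,T'\rangle f_1(\mathcal D)\hat T$. This gives
$$E\langle\hat T,S\rangle^2=E\{\langle\hat T,S\rangle\langle\hat T,f(\mathcal D)S\rangle\}+o(1).$$
By Cauchy–Schwarz, $\limsup E\langle\hat T,S\rangle^2\le\int f^2d\mu_S$. Let $f$ decrease to the indicator of $\{0\}$ and sum over $l$. This bounds the prior average of $E\eta$.

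For some $\delta_n\to0$, the set $\{\|AA^T-\Gamma\|\le\delta_n\}$ has prior probability tending to one. For each $n$, choose in it a parameter whose $E\eta$ is at most the conditional average. ∎

**Theorem 2.** *If $a\lambda<1$, every second-order procedure fails for type $(\pi,\Gamma)$, even if it is given $U$, $\pi$ and $\Gamma$.*

*Proof.* By (6), the following sum over all basis words is finite:
$$\sum_v\|v(\sqrt a\,\Omega)\|_F^2=r^2d+r^4\sum_{\ell\ge1}a^\ell h_\ell(\Omega)^2.$$
For a polynomial $f$, (10) and orthonormality give $\int f^2d\mu=\sum_{l,l',v}c_{ll',v}^2$. Lemma 1(c) gives
$$\Big|\int f\,d\mu_S\Big|\le\sum_{l,l',v}|c_{ll',v}|\,\|v(\sqrt a\,\Omega)\|_F.$$
Thus $(\int f\,d\mu_S)^2\le C\int f^2d\mu$ with $C$ independent of $f$. This extends to continuous $f$, so $\mu_S(\{0\})^2\le C\mu(\{0\})$. The right side is zero by Lemma 3(b), and Lemma 3(c) finishes the proof. ∎

### 4.3 Two clusters

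For $k=2$ we may take $\Gamma$ diagonal. Then
$$\mathcal K=r\sum_it_iH_{ii},\qquad t_i=K'(\beta_i)\ge0.$$
In the absence of a signal, such partial traces of a random projection appear in Belinschi, Collins and Nechita (2012). Solving the equation for the Bernoulli Cauchy transform shows that $R$ in (F3) is the inverse of $K':(0,1)\to\mathbb R$. Put
$$\zeta(g)=\frac1g+r\sum_it_iR(t_ig),\qquad g>0,$$
so that $\zeta(1)=\Lambda$.

**Theorem 3.** *Let $k=2$ and $a\lambda>1$. The equation $\zeta(g)=\zeta(1)$ has a unique root $g_*\in(0,1)$. Put $\eta_*=1-g_*$.*

*(a) The leading eigenvector of $\mathcal K$ has $\eta\to\eta_*$ along every sequence of type $(\pi,\Gamma)$.*

*(b) Every second-order procedure has $\limsup E\eta\le\eta_*$ along some such sequence.*

*(c) For each $\varepsilon>0$, a polynomial-time search over a fine enough grid achieves $\eta\ge\eta_*-\varepsilon$ with probability tending to one, without using $U$, $V$ or $\Gamma$.*

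*Proof.* With $h=R(y)$ we have
$$y^2R'(y)=\frac{K'(h)^2}{K''(h)}=\frac{(h-\gamma)^2}{(h-\gamma)^2+\gamma(1-\gamma)},$$
which increases for $y\ge0$. So $g^2\zeta'(g)$ increases strictly from $-1$ and equals $\tau-1>0$ at $g=1$. Thus $\zeta$ decreases from $+\infty$ to a minimum at some $g_0<1$ and then increases. This gives a unique $g_*$, and $g_*<g_0$.

Let $\mathsf G$ be the Cauchy transform of the limiting spectral law of $\mathcal K$, and let $x_+$ be the upper end of its support. By (F3), Lemma 1(b) and analytic continuation, $\zeta(\mathsf G(x))=x$ for $x>x_+$. As $\mathsf G$ decreases, $\mathsf G(x)<g_0$ and $x_+\ge\zeta(g_0)$. If this last inequality were strict, the inverse of $\zeta$ on $(0,g_0)$ would continue $\mathsf G$ across $x_+$ as a real analytic function. That contradicts Stieltjes inversion. Hence $x_+=\zeta(g_0)<\Lambda$ and $\mathsf G(\Lambda)=g_*$.

Lemma 3(b) now gives
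$$\mu_S(\{0\})=1-\int x^{-1}\mu(dx)=1-\mathsf G(\Lambda)=\eta_*.$$
Part (b) follows from Lemma 3(c).

By Lemma 1(b) and (F1), the compression of $\mathcal K$ to $S^\perp$ has largest eigenvalue at most $x_++o_P(1)$. By interlacing, the second eigenvalue of $\mathcal K$ obeys the same bound. The atom of $\mu_S$ at zero is therefore carried by the leading eigenvector, which proves (a).

For (c), compute the leading eigenvector of $T\mapsto\operatorname{tr}_r\{\hat H(T\otimes I_r)\Psi\}$ for each $\Psi$ in the grid. Choose signs and break ties uniformly at random. By Lemma 1(d) and the spectral gap, a point $\Psi$ close to $W/\|W\|$ gives $\eta\ge\eta_*-\varepsilon/2$ with probability tending to one.

Select the candidate that maximizes the sum of the squared third and fourth empirical cumulants of $\sqrt n\hat x$. By Remark 1 this sum is $c_3^2\eta^3+c_4^2\eta^4+o_P(1)$, where $c_3,c_4$ are the cumulants of the standardized two-point law with weights $\pi$. Since $c_4=c_3^2-2$, they do not both vanish, and the limit is strictly increasing in $\eta$. ∎

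**Remark 2.** Suppose $\Gamma$ has $\rho$ equal nonzero eigenvalues with sum $\Delta^2$. Then $\omega=\Delta^2/(r\rho+\Delta^2)$, and (3) gives $\lambda=(r\rho-1)\omega^2$. Solving for $g_*$ yields
$$\eta_*=\frac{(a\lambda-1)(\lambda+\omega^2)}{(a\lambda-\omega)(\lambda+\omega)}.\tag{12}$$
For fixed $\Delta$, $\lambda$ increases with $\rho$ while $r\rho<\Delta^2+2$ and decreases afterwards. So rank one needs the fewest observations when separation is weak, and the most when it is very strong.

To remove the restriction to second-order procedures we need a scalar inequality.

**Lemma 4.** *Let $\omega>0$ satisfy $a\omega^2+4\omega\le2$. Put $\beta=\gamma+(1-\gamma)\omega$ and $\kappa=a\omega^2/(1+a\omega^2)$. If $q\in[0,1]$ and $h_\pm\in(0,1)$ satisfy $(1+q)h_++(1-q)h_-=2\beta$, then*
$$K(h_+)+K(h_-)\ge2K(\beta)-\kappa q^2.$$

*Proof.* Let $F(q)$ be the minimum of the left side, so that $F(0)=2K(\beta)$. The choice $h_-=\gamma$ shows that $F(1)=K(\beta)\ge\limsup_{q\uparrow1}F(q)$. It therefore suffices to prove $-F'(q)\le2\kappa q$ on $(0,1)$.

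The function $K$ is strictly convex. At the minimizer, $K'(h_\pm)=\xi(1\pm q)$ for some $\xi>0$, and $-F'(q)=\xi(h_+-h_-)$. Put $y=(h_+-\gamma)(h_--\gamma)/\{\gamma(1-\gamma)\}$. The identity
$$\frac{K'(h_+)K'(h_-)(h_+-h_-)}{K'(h_+)-K'(h_-)}=\frac y{1+y}$$
gives $-F'(q)=2qy/\{(1-q^2)(1+y)\}$.

Write $h_\pm=\gamma+(1-\gamma)\omega_\pm$. By the constraint, $\omega_\pm=\omega(1\pm\theta q)/c$ with $c=1+\theta q^2$, for some $0<\theta<1/q$. Then $y=a\omega^2(1-\theta^2q^2)/c^2$, and the claim becomes
$$(1-\theta^2q^2)(1+a\omega^2q^2)\le(1-q^2)c^2.\tag{13}$$
This is clear for $\theta\ge1$, because $a\omega^2\le2$.

Let $\theta<1$. Since $K'(h_\pm)=\omega_\pm/\{h_\pm(1-\omega_\pm)\}$ and $h_+>h_-$,
$$\frac{1+q}{1-q}\le\frac{\omega_+(1-\omega_-)}{\omega_-(1-\omega_+)},\qquad\text{that is,}\qquad(1-\theta)c\le\omega(1-\theta^2q^2).$$
Hence $\theta\ge1-\omega$ and $1-q^2\ge(1-\theta^2q^2)\{1-\omega q^2(1+\theta)/c\}$. So (13) follows if
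$$2\theta+\theta^2q^2-\omega(1+\theta)(1+\theta q^2)\ge a\omega^2.$$
The left side is affine in $q^2$. At $q=0$ it is at least $2-4\omega+\omega^2$. At $q=1$ it is at least
$$(2-\omega)^2(1-\omega)-1=2-4\omega+(1-2\omega)^2+\omega^2(1-\omega).$$
Both values are at least $2-4\omega\ge a\omega^2$. ∎

**Theorem 4.** *Let $k=2$, $\pi=(1/2,1/2)$ and $a\lambda<1$. If $a\omega_1^2+4\omega_1<2$, then every procedure fails, even if it is given $U$ and $\Gamma$. This additional condition holds automatically when*
$$\gamma\le\gamma_r=\frac{(2r-3)^2}{4r^2+4r-7}.$$

*Proof.* Since $\lambda\ge(r-1)\omega_1^2$, we have $a\omega_1^2<1/(r-1)$. The inequality $\gamma\le\gamma_r$ says that $a\ge16(r-1)/(2r-3)^2$, and then $4\omega_1<2-1/(r-1)$. This proves the last assertion.

For the main assertion we use a conditional second moment argument, as in Banks et al. (2018). Let $s$ be uniform on $\{\pm1\}^n$ and $Y_i=(s_iA+G_i)L_V^T$, with the priors of Lemma 2. The uncentered data have the form (2) with $\nu=n$ and $S=s/\sqrt n$, and Lemmas 1 and 2 apply unchanged. We may thus assume that $\hat x$ is a randomized function of $Q$. Let $P_0$ be the law under which $Q$ is uniform.

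Fix $\delta>0$. Let $\mathcal E_s$ be the event that
$$\|X^THX-B\|\le\delta\qquad\text{and}\qquad\log\mathcal L_S\le\frac N2\Big\{\sum_iK(\beta_i)+\delta\Big\}.$$
Its probability under the labels $s$ tends to one.

Take $s,s'$ and put $q=|s^Ts'|/n$. After a change of sign, there are orthonormal vectors $y_+,y_-$ such that $s/\sqrt n$ and $s'/\sqrt n$ are $\sqrt{(1+q)/2}\,y_+\pm\sqrt{(1-q)/2}\,y_-$. Put $h_{i\pm}=y_\pm^TH_{ii}y_\pm$. On $\mathcal E_s\cap\mathcal E_{s'}$, the number $\{(1+q)h_{i+}+(1-q)h_{i-}\}/2$ is within $\delta$ of $\beta_i$. Apply Lemma 4 when $\omega_i>0$, and use $K\ge0$ otherwise. For small $\delta$ this gives, uniformly in $q$,
$$\sum_{i,\pm}K(h_{i\pm})\ge2\sum_iK(\beta_i)-q^2\sum_i\kappa_i-O(\delta).$$

Under $P_0$, the $h_{i\pm}$ form the diagonal of a $2r\times2r$ matrix beta variable $D$. Its density on $0\prec D\prec I$ is
$$c_N(\det D)^{(p-2r-1)/2}\det(I-D)^{(N-p-2r-1)/2}.$$
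Stirling's formula gives $\log c_N=-Nr\{\gamma\log\gamma+(1-\gamma)\log(1-\gamma)\}+o(N)$. Hadamard's inequality then yields
$$P_0\Big\{\sum_{i,\pm}K(h_{i\pm})\ge x\Big\}\le e^{-Nx/2+o(N)},$$
uniformly for bounded $x$. Therefore
$$E_0(\mathcal L_S\mathcal L_{S'};\ \mathcal E_s\cap\mathcal E_{s'})\le\exp\{n\tau q^2/2+O(\delta n)+o(n)\},\tag{14}$$
and $\tau<1$ by (3).

Fix $\varepsilon>0$. Let $\chi$ be the random measure that puts mass $2^{-n}\mathcal L_S$ on each $s$ for which $\mathcal E_s$ holds and $(\hat x^Ts)^2\ge\varepsilon n$. Write $|\chi|$ for its total mass. Then
$$\iint q^2\,d\chi\,d\chi=\Big\|\int\frac{ss^T}n\,d\chi\Big\|_F^2\ge\varepsilon^2|\chi|^2.$$
Hence $\varepsilon^2|\chi|^2/2\le(\chi\otimes\chi)(q^2\ge\varepsilon^2/2)$. For independent uniform $s,s'$, each value of $q$ has probability at most $2e^{-nq^2/2}$. By (14),
$$E_0|\chi|^2\le\exp\{-n(1-\tau)\varepsilon^2/4+O(\delta n)+o(n)\},$$
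which tends to zero for small $\delta$.

But $E_0|\chi|$ is the probability, in the mixture model, that $\mathcal E_s$ holds and $(\hat x^Ts)^2\ge\varepsilon n$. So $\hat x^Ts/\sqrt n\to0$. Centering changes $s/\sqrt n$ by $o_P(1)$, and hence $\eta\to0$ under the prior. A deterministic sequence of the required type is selected as in Lemma 3(c). ∎

## 5. Consequences for the Odor Memory Design

The odor memory recordings analyzed by Gao et al. (2018) have $(n,r,p)=(247,12,2000)$. Thus $\gamma\approx0.675$, which is below $\gamma_{12}=441/617\approx0.715$. For two equal clusters, (1) is therefore the limiting threshold for all procedures, penalized likelihood included.

Table 1 evaluates (1) and (12) when the whitened mean difference has $\rho$ equal nonzero singular values. Here $2\Delta$ is the Mahalanobis distance between the two means. The entries are values of the limit formulas; no data were reanalyzed.

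**Table 1.** Thresholds and accuracy for $r=12$ and $p=2000$.

| Rank $\rho$ | Critical $\Delta^2$ at $n=247$ | $\eta_*$ at $n=247$, $\Delta^2=25$ | $n_*$ at $\Delta^2=4$ | $n_*$ at $\Delta^2=100$ |
|---|---|---|---|---|
| 1 | 9.2 | 0.78 | 409 | 186 |
| 2 | 10.3 | 0.76 | 522 | 178 |
| 4 | 12.8 | 0.69 | 766 | 174 |
| 12 | 19.7 | 0.36 | 1762 | 174 |

In this design a rank-one difference can be found at about half the squared separation needed at full rank. The prior in Lemma 2 has exactly the rank of $\Gamma$. So neither a nuclear norm penalty nor knowledge of the rank can lower these worst-case thresholds.

## 6. Concluding Remarks

When the covariances are unrestricted, the single constant $\lambda$ determines how much separability and the structure of the means contribute to clustering.

Several questions remain. Outside the setting of Theorem 4, we prove sharpness only among second-order procedures. Exhaustive search may do better there, as it does for vectors, and we do not know whether a polynomial-time method can. The lower bounds are worst-case over $V$ and the means, so they do not exclude gains from stationarity or entrywise sparsity. They apply to the larger model with cluster-specific covariances, whereas the upper bounds assume common ones. Finally, the grid grows rapidly with $r$ and $k$, and a data-driven update of $\Psi$ would make the method more practical.
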